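\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\bsxi}{{\boldsymbol{\xi}}}
\newcommand{\GML}{\nabla\mathcal{J}^{\mathrm{ML}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[A Short Convergence Proof for MLSGD]
{A Short Convergence Proof for Multilevel Stochastic Gradient Descent in Risk-Averse PDE-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the linear convergence of the multilevel stochastic gradient method of Baumgarten, Guth, Schneiderhan and Vanzan from two elementary inequalities. The argument gives a smaller contraction factor than theirs, and the optimal order of the gradient tolerance in the step size. Their theorem, as printed, lets the tolerance be independent of the step size. We show by an example that the estimate then needs a constant prefactor, and we prove it with such a prefactor for every tolerance below one. We also shorten the complexity analysis of the gradient estimator.
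\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In risk-averse optimal control of partial differential equations (PDEs) with random coefficients, gradients are available only through sampling and discretization. Multilevel Monte Carlo (MLMC) estimators~\cite{giles,cliffe} reduce their cost, but are in general biased. A common way to steer the accuracy of a gradient estimate is the norm test~\cite{byrd}. Its constrained version~\cite{beiser} bounds the mean square error (MSE) by a multiple $\eta$ of the squared reduced gradient; see~\cite{xie,bollapragada} for related tests.

Baumgarten, Guth, Schneiderhan and Vanzan~\cite{bgsv} combine these tools in a multilevel stochastic gradient descent (MLSGD) method for the entropic risk measure. Their main result~\cite[Thm.~3.1]{bgsv} is linear convergence in mean square. Its proof builds on those of Beiser, Keith, Urbainczyk and Wohlmuth~\cite{beiser} and of Ganesh and Nobile~\cite{ganesh}. All three expand the squared error of the perturbed step, estimate a bias term and a second moment separately, and then eliminate the reduced gradient by an auxiliary bound from convex optimization. For step size $\tau$ and convexity modulus $c$, they obtain a contraction when $\eta$ is of order $(c\tau)^2$.

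This paper makes three contributions. First, we replace that computation by two inequalities. Firm nonexpansiveness of the projection shows that an exact step contracts the squared error with half of its own squared length to spare. The norm test bounds the perturbation by the same length, so the Cauchy--Schwarz inequality absorbs it. Neither a bias estimate nor an auxiliary bound is needed, and $\eta\le c\tau/2$ suffices. Comparing with the exact step is a standard device for inexact methods~\cite{schmidt}, as is firm nonexpansiveness for forward-backward splitting~\cite{combettes}. Our observation is that the spare term matches the norm test.

Second, we settle the range of validity of the theorem. The smallness condition on $\eta$ printed in~\cite[Thm.~3.1]{bgsv} does not involve $\tau$, whereas the proof given there needs it to. We show that the printed statement is false for small $\tau$, and that it becomes true for all $\eta<1$ once a constant prefactor is allowed. For this extension we measure progress by the minimum of a quadratic model, as in~\cite{karimi}, and use a test point found in~\cite[Lemma~3.2]{xie}. The resulting rate is known in the unconstrained case~\cite{ajalloeian}.

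Third, we give a direct proof of the other theorem of that paper, the cost bound for the gradient estimator~\cite[Thm.~3.4]{bgsv}. Truncating the denominator of a ratio estimator cannot increase its error, a fact also used in~\cite{law}. This replaces the splitting into events, the Chebyshev estimate and the level-dependent constant in~\cite{bgsv}.

Section~\ref{sec:problem} fixes the problem and the method. Section~\ref{sec:analysis} contains the statements and their proofs, and Section~\ref{sec:outlook} closes with some remarks.

\section{Risk-Averse PDE-constrained Optimization}
\label{sec:problem}

We work in the setting of~\cite{bgsv}. Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of separable Hilbert spaces. Controls lie in a closed, convex and bounded subset $\Uad$ of a separable Hilbert space $U$. We exclude the trivial case in which $\Uad$ has fewer than two points. Norms and inner products without subscript are those of $U$.

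The parameter $\bsxi$ is uniformly distributed on $[-1,1]^{\mathbb N}$. The bounded bilinear forms $a(\bsxi;\cdot,\cdot)$ on $V$ depend continuously on $\bsxi$ and are uniformly coercive. Given $B\in\mathcal L(U,V')$ and a target $g\in H$, the state $y$ and the adjoint state $q$ of a control $u$ are determined by
\begin{equation}
\label{eq:state}
a(\bsxi;y,v)=\langle Bu,v\rangle_{V',V},
\qquad
a(\bsxi;v,q)=\langle y-g,v\rangle_H
\qquad\forall v\in V.
\end{equation}

\subsection{Entropic risk measure}
For $\theta,\lambda>0$ and $\Phi(y)\coloneqq\frac12\|y-g\|_H^2$, the objective and its gradient are
\[
\cJ(u)\coloneqq\frac1\theta\log\EE[Y]+\frac\lambda2\|u\|^2,
\qquad
\nabla\cJ(u)=\frac{\EE[X]}{\EE[Y]}+\lambda u,
\]
where $Y\coloneqq\exp(\theta\Phi(y))\ge1$ and $X\coloneqq YB^*q$. Write $\Pi$ for the projection onto $\Uad$. The unique minimizer $u^\star$ of $\cJ$ on $\Uad$ satisfies
\begin{equation}
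\label{eq:optimality}
\langle\nabla\cJ(u^\star),v-u^\star\rangle\ge0\quad\forall v\in\Uad,
\qquad
u^\star=\Pi\bigl(u^\star-\tau\nabla\cJ(u^\star)\bigr)\quad\forall\tau>0.
\end{equation}

\subsection{Optimization method}
Let $y_\ell,q_\ell$ solve~\eqref{eq:state} with $V$ replaced by a finite-dimensional subspace $V_\ell$, $\ell\ge1$, and define $X_\ell,Y_\ell$ from them as above. We collect numerator and denominator in the $U\times\mathbb R$-valued variables $Z\coloneqq(X,Y)$ and $Z_\ell\coloneqq(X_\ell,Y_\ell)$, with $Z_0\coloneqq0$. For a finest level $N$, sample sizes $\{M_\ell\}_{\ell=1}^N$ and independent copies $\bsxi^{(m,\ell)}$ of $\bsxi$, set
\[
(\widehat X,\widehat Y)\coloneqq\sum_{\ell=1}^N\frac1{M_\ell}\sum_{m=1}^{M_\ell}(Z_\ell-Z_{\ell-1})(\bsxi^{(m,\ell)}),
\qquad
\GML(u)\coloneqq\frac{\widehat X}{\max\{1,\widehat Y\}}+\lambda u.
\]
From a given $u_0\in\Uad$, the MLSGD method computes
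\begin{equation}
\label{eq:iteration}
u_{k+1}=\Pi\bigl(u_k-\tau\GML(u_k)\bigr).
\end{equation}
Let $\EE_k$ be the expectation conditional on the samples drawn before step $k$. The levels and sample sizes pass the \emph{norm test} with tolerance $\eta>0$ if, for every $k$,
\begin{equation}
\label{eq:test}
\EE_k\bigl[\|\GML(u_k)-\nabla\cJ(u_k)\|^2\bigr]\le\eta\|\mathcal R_\tau(u_k)\|^2,
\end{equation}
where $\mathcal R_\tau(u)\coloneqq\tau^{-1}\bigl(u-\Pi(u-\tau\nabla\cJ(u))\bigr)$ is the reduced gradient.

\section{Convergence analysis}
\label{sec:analysis}

Our standing assumptions are those of~\cite[Sec.~3]{bgsv}. For constants $L,c>0$ and all $u,v\in\Uad$:
\begin{enumerate}
\item[a)] $\cJ$ has a continuous Fr\'echet derivative;
\item[b)] $\|\nabla\cJ(u)-\nabla\cJ(v)\|\le L\|u-v\|$;
\item[c)] $\langle\nabla\cJ(u)-\nabla\cJ(v),u-v\rangle\ge c\|u-v\|^2$.
\end{enumerate}
In particular, $c\le L$. We also recall that $\Pi$ is firmly nonexpansive:
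\begin{equation}
\label{eq:firm}
\|\Pi z-\Pi z'\|^2+\|(z-\Pi z)-(z'-\Pi z')\|^2\le\|z-z'\|^2
\qquad\forall z,z'\in U.
\end{equation}
Indeed, the two vectors on the left add up to $z-z'$. Their inner product is the sum of $\langle z-\Pi z,\Pi z-\Pi z'\rangle\ge0$ and $\langle z'-\Pi z',\Pi z'-\Pi z\rangle\ge0$.

\begin{theorem}
\label{thm:main}
Let $0<\tau\le\frac{c}{2L^2}$ and $\kappa\coloneqq1-2c\tau+2L^2\tau^2$. If the iterates~\eqref{eq:iteration} satisfy~\eqref{eq:test}, then
\begin{equation}
\label{eq:linear}
\EE\bigl[\|u_k-u^\star\|^2\bigr]\le\rho^k\|u_0-u^\star\|^2\qquad\forall k\ge0
\end{equation}
holds with $\rho=(1+2\eta)\kappa$. Moreover, $\rho\in(0,1)$ whenever $\eta\le c\tau/2$.
\end{theorem}

\begin{proof}
Let $\bar u\coloneqq\Pi(u_k-\tau\nabla\cJ(u_k))$ be the result of an exact step, and put
\[
w\coloneqq u_k-u^\star,\qquad
r\coloneqq u_k-\bar u=\tau\mathcal R_\tau(u_k),\qquad
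d\coloneqq\tau\bigl(\nabla\cJ(u_k)-\nabla\cJ(u^\star)\bigr).
\]
By~\eqref{eq:optimality}, inequality~\eqref{eq:firm} for $z=u_k-\tau\nabla\cJ(u_k)$ and $z'=u^\star-\tau\nabla\cJ(u^\star)$ reads $\|\bar u-u^\star\|^2+\|r-d\|^2\le\|w-d\|^2$. Using $\frac12\|r\|^2\le\|r-d\|^2+\|d\|^2$, and then b) and c), we get
\begin{equation}
\label{eq:exact}
\|\bar u-u^\star\|^2+\tfrac12\|r\|^2\le\|w-d\|^2+\|d\|^2\le\kappa\|w\|^2.
\end{equation}
Since $\Pi$ is nonexpansive, \eqref{eq:test} gives $\EE_k[\|u_{k+1}-\bar u\|^2]\le\eta\|r\|^2$. Hence, by the triangle inequality in mean square and the Cauchy--Schwarz inequality in $\mathbb R^2$,
\begin{equation}
\label{eq:perturbed}
\EE_k\bigl[\|u_{k+1}-u^\star\|^2\bigr]
\le\bigl(\|\bar u-u^\star\|+\sqrt\eta\,\|r\|\bigr)^2
\le(1+2\eta)\bigl(\|\bar u-u^\star\|^2+\tfrac12\|r\|^2\bigr).
\end{equation}
Insert~\eqref{eq:exact}, take expectations and iterate. The last claim follows from $0<\kappa\le1-c\tau$.
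\end{proof}

The proof of~\cite[Thm.~3.1]{bgsv} yields~\eqref{eq:linear} with the factor
\[
\kappa+2\sqrt\eta\,\bigl(1+\sqrt{1-c\tau}\bigr)+2\eta\bigl(1+\sqrt{1-c\tau}\bigr)^2,
\]
which is larger than $(1+2\eta)\kappa$ for all admissible $\tau$ and all $\eta>0$. Theorem~\ref{thm:main} therefore contains everything which that proof establishes. The statement printed there claims more, namely~\eqref{eq:linear} with some $\rho<1$ whenever
\begin{equation}
\label{eq:printed}
0<\tau<\frac{c}{2L^2}
\qquad\text{and}\qquad
4\sqrt\eta+8\eta<\frac{c^2}{2L^2}.
\end{equation}
As~\eqref{eq:printed} forces $\eta<c^4/(64L^4)$, Theorem~\ref{thm:main} confirms this claim for $\tau\ge c^3/(32L^4)$. For fixed $\eta$ and $\tau\to0$, however, both factors exceed one. The next example shows that the claim itself then fails, and that the condition $\eta\le c\tau/2$ cannot be relaxed to $\eta\le2c\tau$.

\begin{proposition}
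\label{prop:example}
Let $0<\eta<1$ and $0<\tau\le\eta/4$. There are an instance of the problem in Section~\ref{sec:problem} with $c=L=2$ and a run of~\eqref{eq:iteration} satisfying~\eqref{eq:test} such that $\|u_1-u^\star\|>\|u_0-u^\star\|$ surely. This includes the pair $\eta=\frac1{100}$, $\tau=\frac1{400}$, which satisfies~\eqref{eq:printed}.
\end{proposition}

\begin{proof}
Let $V=H$ have the orthonormal basis $(b_j)_{j\ge1}$, and let $a$ be its inner product, so that nothing depends on $\bsxi$. With $s\coloneqq\sqrt\eta/4$, choose
\[
U=\mathbb R^2,\quad \Uad=[0,1]^2,\quad B(x_1,x_2)=x_1b_1+x_2b_2,\quad g=-b_2+7sb_3,\quad\lambda=1.
\]
Then $\nabla\cJ(u)=2u+(0,1)$, so $c=L=2$ and $u^\star=0$. Take $V_1=\operatorname{span}\{b_1+b_3,b_2\}$ and $V_\ell=\operatorname{span}\{b_1,\dots,b_{\ell+1}\}$ for $\ell\ge2$. The multilevel sum telescopes, which gives $\GML(u)=B^*P_N(Bu-g)+u$ with $P_N$ the orthogonal projection onto $V_N$. This is exact for $N=2$, the level we use in all steps but the first.

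Start at $u_0=(s,\tau)$ with $N=1$. Then
\[
\nabla\cJ(u_0)=(2s,1+2\tau),\qquad
\GML(u_0)=(-2s,1+2\tau),\qquad
\mathcal R_\tau(u_0)=(2s,1).
\]
The squared gradient error is $16s^2=\eta$, so~\eqref{eq:test} holds. But $u_1=((1+2\tau)s,0)$, and therefore
$\|u_1\|^2>s^2+\tau\eta/4\ge s^2+\tau^2=\|u_0\|^2$.
\end{proof}

Such growth is only transient. Up to a constant, the estimate holds throughout the range~\eqref{eq:printed}, and even for every $\eta<1$.

\begin{proposition}
\label{prop:fullrange}
In the setting of Theorem~\ref{thm:main}, let $\eta<1$ and $\sigma\coloneqq1-(1-\eta)c\tau\in(0,1)$. Then
\[
\EE\bigl[\|u_k-u^\star\|^2\bigr]\le\frac{3}{c\tau}\,\sigma^k\|u_0-u^\star\|^2\qquad\forall k\ge0.
\]
\end{proposition}

\begin{proof}
Note that $c\tau\le L\tau\le\frac12$, which settles $k=0$. Integrating b) and c) along segments gives, for $u,v\in\Uad$,
\begin{equation}
\label{eq:taylor}
\tfrac c2\|v-u\|^2\le\cJ(v)-\cJ(u)-\langle\nabla\cJ(u),v-u\rangle\le\tfrac1{2\tau}\|v-u\|^2.
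\end{equation}
Keep $\bar u,w,r$ from above, let $e\coloneqq\GML(u_k)-\nabla\cJ(u_k)$, and define
\[
\Delta_k\coloneqq\cJ(u_k)-\cJ(u^\star),\qquad
Q(v)\coloneqq\langle\nabla\cJ(u_k),v-u_k\rangle+\tfrac1{2\tau}\|v-u_k\|^2.
\]
For $z=u_k-\tau\GML(u_k)$, the functions $\frac1{2\tau}\|v-z\|^2$ and $Q(v)+\langle e,v\rangle$ of $v$ differ by a constant. Thus~\eqref{eq:firm} with $z'=v\in\Uad$ yields
\begin{equation}
\label{eq:model}
Q(u_{k+1})\le Q(v)+\langle e,v-u_{k+1}\rangle-\tfrac1{2\tau}\|v-u_{k+1}\|^2\le Q(v)+\tfrac\tau2\|e\|^2.
\end{equation}
The first inequality also holds with $(\bar u,0)$ in place of $(u_{k+1},e)$. It shows that $\bar u$ minimizes $Q$ on $\Uad$ and, for $v=u_k$, that $\frac1{2\tau}\|r\|^2\le-Q(\bar u)$. We now use~\eqref{eq:taylor}, then~\eqref{eq:model} with $v=\bar u$ together with~\eqref{eq:test}, and then compare $\bar u$ with $u_k-c\tau w\in\Uad$:
\begin{align*}
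\EE_k[\Delta_{k+1}]-\Delta_k
&\le\EE_k[Q(u_{k+1})]\le Q(\bar u)+\tfrac{\eta}{2\tau}\|r\|^2\le(1-\eta)Q(\bar u),\\
Q(\bar u)&\le Q(u_k-c\tau w)=c\tau\bigl(\tfrac c2\|w\|^2-\langle\nabla\cJ(u_k),w\rangle\bigr)\le-c\tau\Delta_k.
\end{align*}
The last step is again~\eqref{eq:taylor}. Hence $\EE[\Delta_{k+1}]\le\sigma\EE[\Delta_k]$. For $k=0$ we take $v=u^\star$ in~\eqref{eq:model} instead, and obtain from~\eqref{eq:taylor} and~\eqref{eq:exact}
\[
\EE[\Delta_1]\le\Delta_0+Q(u^\star)+\frac{\eta}{2\tau}\|r\|^2
\le\frac{1-c\tau+2\eta\kappa}{2\tau}\|w\|^2\le\frac{3\sigma}{2\tau}\|u_0-u^\star\|^2.
\]
The claim follows, because $\frac c2\|u_k-u^\star\|^2\le\Delta_k$ by~\eqref{eq:optimality} and~\eqref{eq:taylor}.
\end{proof}

We turn to the cost of one gradient estimate, which is independent of the preceding results. We assume geometric refinement, $h_\ell\asymp\nu^{-\ell}$ for some $\nu>1$. This is implicit in~\cite[Thm.~3.4]{bgsv}, whose proof ends by invoking the theorems of~\cite{giles,cliffe} for geometric hierarchies. The sample allocation below is taken from those works. Constants hidden in $\lesssim$ and $\asymp$ may depend on $\theta$ and the problem data, but not on $u$, the levels, the sample sizes or $\varepsilon$.

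\begin{theorem}
\label{thm:complexity}
Let $\mathcal C_\ell$ be the cost of one state and adjoint solve on level $\ell$. Suppose that for some $\alpha,\beta,\gamma>0$, uniformly in $u\in\Uad$,
\begin{gather*}
\EE\bigl[\|y_\ell-y_{\ell-1}\|_H^2+\|B^*q_\ell-B^*q_{\ell-1}\|^2\bigr]\lesssim h_\ell^\beta\qquad(\ell\ge2),\\
\|\EE[Z-Z_\ell]\|_{U\times\mathbb R}\lesssim h_\ell^\alpha,\qquad
\mathcal C_\ell\lesssim h_\ell^{-\gamma}\qquad(\ell\ge1).
\end{gather*}
Then for all small $\varepsilon>0$ one can choose $N$ and $\{M_\ell\}_{\ell=1}^N$ so that $\GML(u)$ has MSE at most $\varepsilon^2$ for every $u\in\Uad$, at the cost
\[
\mathcal C(\varepsilon)\lesssim
\begin{cases}
\varepsilon^{-2},&\beta>\gamma,\\
\varepsilon^{-2}|\log\varepsilon|^2,&\beta=\gamma,\\
\varepsilon^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma.
\end{cases}
\]
\end{theorem}

\begin{proof}
By coercivity and the boundedness of $\Uad$, all exact and discrete states and adjoint states are uniformly bounded, and so is $G\coloneqq\EE[X]/\EE[Y]$. The map $(y,p)\mapsto\exp(\theta\Phi(y))(p,1)$ is Lipschitz on bounded subsets of $H\times U$. Hence $\EE[\|Z_\ell-Z_{\ell-1}\|_{U\times\mathbb R}^2]\lesssim h_\ell^\beta$, where the case $\ell=1$ holds by boundedness. Since $\EE[Z_\ell]\to\EE[Z]$, summing the increments over $\ell>N$ gives $\|\EE[Z-Z_N]\|_{U\times\mathbb R}\lesssim h_N^{\beta/2}$. Increasing $\alpha$ only strengthens the claim, so we may assume $2\alpha\ge\beta$.

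Let $\widehat Y_+\coloneqq\max\{1,\widehat Y\}$. Because $\EE[Y]\ge1$, this number is at least as close to $\EE[Y]$ as $\widehat Y$ is. Therefore
\[
\|\GML(u)-\nabla\cJ(u)\|
=\frac{\|\widehat X-\EE[X]-(\widehat Y_+-\EE[Y])G\|}{\widehat Y_+}
\lesssim\|(\widehat X,\widehat Y)-\EE[Z]\|_{U\times\mathbb R}.
\]
By independence of the samples, the MSE is thus $\lesssim h_N^{2\alpha}+\sum_{\ell=1}^Nh_\ell^\beta/M_\ell$. Take the least $N$ with $h_N^\alpha\le\varepsilon$, so that $h_N^\alpha\asymp\varepsilon$, and set
\[
S\coloneqq\sum_{\ell=1}^Nh_\ell^{(\beta-\gamma)/2},\qquad
M_\ell\coloneqq\bigl\lceil\varepsilon^{-2}S\,h_\ell^{(\beta+\gamma)/2}\bigr\rceil.
\]
The MSE is then $\lesssim\varepsilon^2$. The number being rounded is at least $\varepsilon^{-2}h_\ell^\beta\gtrsim\varepsilon^{-2}h_N^{2\alpha}\gtrsim1$, so rounding changes it by a bounded factor. The cost is therefore $\lesssim\sum_{\ell}M_\ell h_\ell^{-\gamma}\lesssim\varepsilon^{-2}S^2$. In the three cases, $S$ is of order $1$, $|\log\varepsilon|$ and $\varepsilon^{-(\gamma-\beta)/(2\alpha)}$, respectively. Rescaling $\varepsilon$ by a constant completes the proof.
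\end{proof}

\section{Outlook and Conclusion}
\label{sec:outlook}

The contraction property of MLSGD rests on the inequalities~\eqref{eq:exact} and~\eqref{eq:perturbed} alone. It holds for $\eta\le c\tau/2$ and can fail for $\eta\ge2c\tau$, while linear convergence with a prefactor persists for all $\eta<1$. The proof of Theorem~\ref{thm:main} uses no values of $\cJ$, so it applies unchanged to variational inequalities with a Lipschitz continuous, strongly monotone operator.

As in~\cite{bgsv}, the test~\eqref{eq:test} involves the exact MSE and the exact reduced gradient. We have not addressed the effect of estimating these quantities, nor the total cost of the resulting adaptive method.

\begin{thebibliography}{99}

\bibitem{giles}
M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, pp.~607--617, 2008.

\bibitem{cliffe}
K.~A. Cliffe, M.~B. Giles, R.~Scheichl, and A.~L. Teckentrup, ``Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients,'' \emph{Comput. Vis. Sci.}, vol.~14, pp.~3--15, 2011.

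\bibitem{byrd}
R.~H. Byrd, G.~M. Chin, J.~Nocedal, and Y.~Wu, ``Sample size selection in optimization methods for machine learning,'' \emph{Math. Program.}, vol.~134, pp.~127--155, 2012.

\bibitem{beiser}
F.~Beiser, B.~Keith, S.~Urbainczyk, and B.~Wohlmuth, ``Adaptive sampling strategies for risk-averse stochastic optimization with constraints,'' arXiv:2012.03844, 2020.

\bibitem{xie}
Y.~Xie, R.~Bollapragada, R.~Byrd, and J.~Nocedal, ``Constrained and composite optimization via adaptive sampling methods,'' arXiv:2012.15411, 2020.

\bibitem{bollapragada}
R.~Bollapragada and S.~Gupta, ``On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation,'' arXiv:2507.14479, 2025.

\bibitem{bgsv}
N.~Baumgarten, P.~A. Guth, D.~Schneiderhan, and T.~Vanzan, ``Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization,'' arXiv:2606.09291, version of June 2026.

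\bibitem{ganesh}
S.~Ganesh and F.~Nobile, ``Gradient-based optimisation of the conditional-value-at-risk using the multi-level Monte Carlo method,'' arXiv:2210.03485, 2022.

\bibitem{schmidt}
M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' arXiv:1109.2415, 2011.

\bibitem{combettes}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic approximations and perturbations in forward-backward splitting for monotone operators,'' arXiv:1507.07095, 2015.

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' arXiv:1608.04636, 2016.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{law}
K.~J.~H. Law, N.~Walton, S.~Yang, and A.~Jasra, ``Multi-index sequential Monte Carlo ratio estimators for Bayesian inverse problems,'' arXiv:2203.05351, 2022.

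\end{thebibliography}

\end{document}
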